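# Solving a Distributed System of Real Linear Equations in Finite Time While Revealing Only the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a real system $Ax=b$ are stored at the $m$ nodes of a directed network, up to $\tau$ of which are honest-but-curious. Gade, Liu and Vaidya asked that such a coalition learn nothing beyond the least squares solution, but their finite-time solver also discloses $A^TA$ and $A^Tb$. We give an exact finite-time solver that discloses only the solution, with zero leakage and no quantization of the data. It needs weak vertex-connectivity at least $\tau+1$, an honest majority, and a public positive lower bound on the eigenvalues of $A^TA$. For two or more unknowns, we prove that all three conditions are necessary for every protocol. We also determine the optimal number of rounds on every admissible graph, up to an absolute constant, among protocols whose local computations have bounded derivatives.

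## I. Introduction

Let the rows of a real linear system in $n$ unknowns,
$$Ax=b, \tag{1}$$
be divided among the $m$ nodes of a directed network, with node $i$ holding the block $A_ix=b_i$. The nodes want the least squares solution $x^*$, exactly and in finite time. A coalition of at most $\tau$ curious nodes should learn $x^*$ and nothing else.

Gade, Liu and Vaidya [1] formalize this requirement in their Definition 1. Building on [2], they design TITAN, a finite-time averaging protocol that is perfectly private when the weak vertex-connectivity is at least $\tau+1$. Their solver uses TITAN to give every node $A^TA$ and $A^Tb$, so it protects less than the definition requires. For example, let three nodes each hold the equation $x=1$, and then replace the equation of node 2 by $2x=2$. The solution is unchanged, but node 1 sees $A^TA$ change from 3 to 6. The averaging theorems of [1] are not affected. Recent one-shot regression methods also assemble the normal equations [3].

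For finite inputs and an honest majority, perfectly private computation is classical [4] and takes a constant number of rounds [5], [6]. There are specialized protocols for linear algebra over finite fields [7], [8] and for rationals of bounded size [9]. Real data must be quantized before these apply. Bounded reals can be secret-shared perfectly [10], but existing schemes for arithmetic on them [11], [12] allow a small positive leakage. We know of no earlier finite-arithmetic solver that is exact on real data and meets the definition of [1].

### Our Contributions

*Algorithm:* We present PEARL (**PE**rfectly private **A**rithmetic over the **R**ea**L**s), which adds and multiplies hidden bounded reals exactly. Combined with a normalization that hides the size of a determinant, it solves (1).

*Privacy Results:* The solver reveals only $x^*$ (Theorem 3). Its three hypotheses are necessary (Theorem 4). In particular, no protocol meets the definition of [1] on all bounded full-rank systems in two or more unknowns.

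*Convergence Results:* Let $\delta$ be the diameter and $\omega$ the length of a shortest directed walk through $\tau+1$ distinct nodes. The solver takes $O(\delta+\omega)$ rounds, or a logarithmic factor more with polynomial arithmetic cost. Every private solver with bounded local derivatives needs $\max\{\delta,\omega\}$ rounds (Theorem 5).

## II. Problem Formulation

The network $\mathbf G$ is strongly connected and synchronous, with $m\ge2$ nodes and private links. The nodes know $\mathbf G$, which they can learn by flooding in $O(\delta)$ rounds.

Fix public numbers $a>0$ and $0\le\mu\le a$. Let $\mathcal D(a,\mu)$ be the class of systems such that:

- all entries of each $A_i^TA_i$ and $A_i^Tb_i$ have absolute value at most $a$;
- $A^TA$ is invertible and $A^TA\succeq\mu I$.

The setting of [1] corresponds to $\mu=0$.

The *view* of a node consists of its data, its independent random tape and the messages it has received. Its messages and output are Borel functions of its view, with values in standard Borel spaces. A protocol is a *solver* if, on every system in the class, every node almost surely outputs $x^*$ after finitely many rounds.

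### A. Adversary Model and Privacy Definition

The adversary sees the views of a set $\mathcal A$ of at most $\tau$ nodes, where $\tau\ge1$. These nodes follow the protocol. The adversary's computing power is unlimited.

**Definition 1** ([1]). A solver is *$\tau$-private* if, for every such $\mathcal A$, the joint view of $\mathcal A$ has the same law on any two systems in the class that agree at $\mathcal A$ and have the same least squares solution.

A subroutine *implements* a possibly randomized operation if two conditions hold. Its outputs have the prescribed law. Given all inputs and outputs, the law of the view of $\mathcal A$ depends only on the inputs and outputs of $\mathcal A$.

Subroutines use fresh randomness. A call can therefore be replaced by the ideal operation, followed by a random draw that the adversary can make alone. This is the usual composition argument [13], and we use it throughout.

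### B. Notation and Preliminaries

Let $\kappa$ be the vertex-connectivity of the undirected version of $\mathbf G$. When $m>\tau$ we have $\tau\le\omega\le\tau\delta$, and $\omega=\tau$ whenever $\delta\ge\tau$.

We write $\{x\}$ for the fractional part of $x$. On a compact abelian group or a coset, "uniform" refers to Haar measure. Continuous surjective homomorphisms preserve uniformity. An *operation* in our cost bounds is one of $+,-,\times,\div,\lfloor\cdot\rfloor$, or a draw of $U$ or $2^U$ with $U$ uniform on $[0,1)$.

We use three known results.

**Fact 1** ([4]–[6]). With private channels among $2\tau+1$ nodes, every function of finite inputs can be implemented in a constant number of rounds. The cost is polynomial for functions in $\mathrm{NC}^1$. Private outputs and fair random bits are allowed.

**Fact 2** ([14]). Majority has AND/OR formulas of polynomial size.

**Fact 3** ([15]). The $n\times n$ determinant has a division-free circuit of polynomial size with $O(\log 2n)$ layers, each consisting of binary products or signed sums.

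## III. PEARL – Private Arithmetic over the Reals

Assume $\kappa\ge\tau+1$ and $m\ge2\tau+1$. Number the nodes so that a walk of length $\omega$ visits $1,\dots,\tau+1$ in this order. Put $c=2\tau+1$ and call $C=\{1,\dots,c\}$ the *committee*.

Fix a power of two $q$, and identify $\mathbb T=\mathbb R/q\mathbb Z$ with $[-q/2,q/2)$. A *register* containing $x\in\mathbb T$ consists of shares $x_i$, one for each $i\in C$, uniform subject to $\sum_i x_i=x$. PEARL has five instructions.

- **Input.** A node stores a number of its choice.
- **Add.** Store a linear combination of registers with public integer coefficients.
- **Open.** Reveal a register to chosen nodes. Opening $qx$ reveals exactly $\{x\}$.
- **Split$(x)$.** Draw $(f_i)\in[0,1)^C$ uniformly subject to $x-\sum_i f_i$ being an integer. Store this integer, and tell $f_i$ to node $i$.
- **Scale.** Given registers containing integers $N_1,\dots,N_r$ and a register $x$, store $\phi(N_1,\dots,N_r)\,x$. Here $\phi$ is a public integer-valued function.

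Scale is the difficult instruction, since neither factor is known to any node. We build it from secret sign changes.

### Private Channels and Refreshing

In the obfuscation step of [1], [2], every link carries an independent uniform mask. The sender subtracts the mask from its value and the receiver adds it.

To send a group element $z$ privately from $i$ to $j$, run this step with value $z$ at $i$, a uniform pad at $j$, and zero elsewhere. Flood the masked values. Node $j$ sums them and removes its pad. This takes $\delta+1$ rounds. All messages below use these channels unless stated otherwise.

To *refresh* a sharing, the committee runs the obfuscation step over the complete graph of private channels.

### Signed Transfer

A sender holds $g,t\in\mathbb T$, and a receiver holds $\sigma\in\{\pm1\}$. The receiver should obtain only $\sigma g+t$, and everyone else nothing. We adapt precomputed oblivious transfer [16] and combiners for oblivious transfer [17]. Take a majority formula whose variables are the committee members, and recurse on it.

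- *Leaf $h$.* Node $h$ draws a uniform sign $\pi$ and uniform $v,w\in\mathbb T$. It gives $(v,w)$ to the sender and $(\pi,\pi v+w)$ to the receiver. The receiver sends $e=\sigma\pi$ to the sender, who returns $eg-v$ and $t-w$. The output is $\pi(eg-v)+(t-w)+(\pi v+w)$.
- *OR gate.* The receiver writes $\sigma=\sigma_1\sigma_2$ with $\sigma_1$ uniform, and the sender draws a uniform $r$. Run the two subformulas on $(g,r;\sigma_1)$ and $(-r,t;\sigma_2)$, obtaining $o_1,o_2$. The output is $\sigma_2o_1+o_2$.
- *AND gate.* The sender writes $(g,t)=(g_1,t_1)+(g_2,t_2)$ with $(g_1,t_1)$ uniform. Run the subformulas on $(g_1,t_1;\sigma)$ and $(g_2,t_2;\sigma)$. The output is $o_1+o_2$.

### Sign Change along the Walk

Let $u$ be shared, and let each node $j\le\tau+1$ hold a sign $\sigma_j$. We compute shares of $\sigma_1\cdots\sigma_{\tau+1}u$ by a relay similar to preprocessed multiparty shuffling [18].

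Each $i\in C$ draws uniform $r_{0,i},\dots,r_{\tau+1,i}\in\mathbb T$. It sends $o_{0,i}=u_i+r_{0,i}$ to node 1. By signed transfer, it gives each node $j\le\tau+1$ the value
$$o_{j,i}=r_{j,i}-\sigma_jr_{j-1,i}.$$
Node 1 sets $d_0=\sum_i o_{0,i}$. In turn, node $j=1,\dots,\tau+1$ computes
$$d_j=\sigma_jd_{j-1}+\sum_i o_{j,i}.$$
For $j\le\tau$, it sends $d_j$ to node $j+1$ along the walk, in the clear. The new shares are $-r_{\tau+1,i}$, with node $\tau+1$ adding $d_{\tau+1}$ to its share.

### Executing the Instructions

Every newly stored sharing is refreshed. For Input, the node distributes uniform shares. Add is local. For Open, the committee refreshes a copy and sends those shares to the recipients. For Split, it refreshes a copy, and each member removes the fractional part $f_i$ of its share.

For Scale, each member truncates its shares of the $N_l$ to multiples of $2^{-c}$. Using Fact 1, the committee evaluates the following finite function:

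1. Add the truncated shares and round, recovering each $N_l$.
2. Write $\phi(N_1,\dots,N_r)\bmod q=\sum_k z_k2^k$ in binary.
3. For each $k$, give nodes $1,\dots,\tau+1$ uniform signs with product $(-1)^{z_k}$.

The members halve their shares of $x$, obtaining shares of some $u$ with $2u=x$. They run one sign change per bit, in parallel, and store
$$\sum_k2^k\big(u-(-1)^{z_k}u\big). \tag{2}$$

### Multiplication

A *joint mask* is a register containing the sum of $c$ independent uniform samples from $[0,1)$, one input by each committee member.

**Multiply$(x,y)$** adapts the polynomial method of [4]. With joint masks $\alpha_k,\beta_k$, put
$$P(s)=x+\sum_{k=1}^\tau\alpha_ks^k,\qquad Q(s)=y+\sum_{k=1}^\tau\beta_ks^k.$$
For each $j\in C$, open $f_j=\{P(j)\}$ and $g_j=\{Q(j)\}$ to node $j$ alone. That node inputs $f_j$, $g_j$ and $f_jg_j$. The registers $X_j=P(j)-f_j$ and $Y_j=Q(j)-g_j$ contain integers. Using Scale and Add, store
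$$\sum_{j=1}^c(-1)^{j-1}\binom cj\big(X_jQ(j)+Y_jf_j+f_jg_j\big). \tag{3}$$

**Product$(x_1,\dots,x_\ell)$** adapts the randomization of branching programs in [5]. Take joint masks $u_{j,i}$ for $1\le i\le j\le\ell$, and put $u_{j,j+1}=1$. Compute
$$e_{j,i}=u_{j,i+1}x_i-u_{j,i}.$$
Open all $\{e_{j,i}\}$ publicly and subtract them, leaving a stored integer array $N$. The prefix products $p_j=x_1\cdots x_j$, with $p_0=1$, satisfy
$$p_j=u_{j,1}+\sum_{i=1}^je_{j,i}\,p_{i-1}. \tag{4}$$
Solving this recursion gives $p_\ell=\gamma_0(N)+\sum_j\gamma_j(N)u_{j,1}$, where the functions $\gamma_j$ are public.

Bounded operands leave finitely many possible values $N'$ of $N$. Node 1 inputs every $\gamma_j(N')$. Scale and Add then store $\gamma_j(N)=\sum_{N'}\mathbf 1[N=N']\,\gamma_j(N')$. A final layer of Multiply and Add gives $p_\ell$.

### A. Results and Discussion

**Theorem 1 (Correctness of PEARL).** *Any set of instructions can be executed exactly, in parallel, in $O(\delta+\omega)$ rounds. Each costs a number of operations polynomial in $m$, $\log q$ and its number of operands, provided $\phi\in\mathrm{NC}^1$ in Scale. For operands with public bounds and sufficiently large $q$, Multiply and Product store the exact real product using $O(1)$ layers of instructions.*

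**Theorem 2 (Privacy of PEARL).** *The view of $\mathcal A$ in a PEARL program can be generated from its own data, the choices it makes for Input, and the values it receives from Open and Split. Its view of Multiply or Product has a law that does not depend on the operands.*

## IV. Private Solver for a System of Linear Equations

Assume also that $\mu>0$. Cramer's rule gives $x^*=w/\Delta$, where $\Delta$ is a determinant. Over a finite field one would open $\rho\Delta$ and $\rho w$ for a uniform nonzero $\rho$, as in [19]. The positive reals carry no scale-invariant probability law, so this leaks information here.

A log-uniform $\rho$ does hide the binary mantissa of $\Delta$. We remove the exponent by approximate comparisons. The adversary knows part of each comparison error, so we make the comparisons in a secretly rotated order.

Put $L=c+\lceil n\log_2(mna/\mu)\rceil$ and $\theta=3\cdot2^{L-1}$.

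**Algorithm 1: Private solver for (1)**

1. Node $i$ inputs $A_i^TA_i/\mu$ and $A_i^Tb_i/\mu$. Add these to obtain $M$ and $h$.
2. Compute $\Delta=\det M$ and $w=\operatorname{adj}(M)h$ as $n+1$ determinants.
3. Each $i\in C$ inputs $2^{U_i}$, with $U_i$ uniform on $[0,1)$. Compute $\rho=\prod_i2^{U_i}$, $y=\rho\Delta$ and $z=\rho w$.
4. Each $i\in C$ inputs a uniform $s_i\in\{0,\dots,L-1\}$. For $j=1,\dots,L$, define $k_j=1+\big((j+\sum_is_i)\bmod L\big)$ and compute $Y_j=\mathrm{Split}(2^{k_j}y)$.
5. Let $K$ be the number of indices $j$ with $Y_j<\theta$. Using Scale, compute $2^Ky$ and $2^Kz$, and open them to all nodes.
6. Output $(2^Kz)/(2^Ky)$.

The integers $k_j$ and $K$ are never opened.

### A. Results and Discussion

*Correctness and Privacy:*

**Theorem 3.** *Suppose that*
$$\kappa\ge\tau+1,\qquad m\ge2\tau+1,\qquad\mu>0. \tag{5}$$
*Then Algorithm 1 is a $\tau$-private solver on $\mathcal D(a,\mu)$. It can be run within either of the following worst-case bounds, with absolute constants in the round counts:*

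*(a) $O\big((\delta+\omega)\log(2n\tau)\big)$ rounds and a number of operations polynomial in $m$, $n$ and $\log(2a/\mu)$;*

*(b) $O(\delta+\omega)$ rounds and a number of operations bounded in terms of $m$, $n$ and $a/\mu$.*

*Tightness of the Conditions:*

**Theorem 4.** *Let $n\ge2$. A $\tau$-private solver on $\mathcal D(a,\mu)$ exists if and only if (5) holds.*

Necessity holds with no bound on computation, message length or stopping time. For the first two conditions we adapt the classical cut and partition arguments [20]–[22]. The third is specific to infinite input domains. It applies even to consistent systems on a complete graph with one curious node.

*Tightness of the Convergence Time:* Call a solver *regular* if it satisfies the following.

- It stops after a fixed number of rounds, and its messages are real vectors of fixed lengths.
- On each system, almost surely, every message and output map of each node $i$ is differentiable at the view that occurs, with respect to $b_i$ and the received messages.
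- On each system, these derivatives are almost surely bounded by a constant.

Rounding and modular reduction are permitted, provided their discontinuities are hit with probability zero.

**Theorem 5.** *Under (5), both versions of Algorithm 1 are regular, and every regular $\tau$-private solver takes at least $\max\{\delta,\omega\}$ rounds. The optimal time for regular solvers is therefore $\Theta(\delta+\omega)$ on every such graph.*

*Comparison with Relevant Literature:* The solver of [1] needs at least $\delta$ rounds. When $\delta\ge\tau$, Theorem 3(b) removes its disclosure of $A^TA$ and $A^Tb$ at a constant-factor cost in rounds. Our messages are considerably longer. Unlike the cost of finite-field methods, ours does not depend on the number of digits in the data.

On a complete graph, finite functions can be computed privately in two rounds [6], whereas Theorem 5 gives $\Theta(\tau)$. As in [1], we assume exact real arithmetic, and we make no claim about floating-point implementations.

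## V. Numerical Example

This example is worked by hand. Place the two systems from the introduction on a directed triangle, with $\tau=1$, $a=4$ and $\mu=1$. Then $L=7$, $\theta=192$, and $\Delta$ is 3 or 6.

Suppose $\rho=2.5$, so that $y$ is $7.5$ or $15$. In both cases, the multiple $2^ky$ lying in $[128,256)$ is $240$. Split lowers a number by less than 3, so $K=4$ in the first case and $K=3$ in the second. Both runs open $(120,120)$ and output $x^*=1$.

## VI. Analysis and Proofs

### A. Convergence Analysis

**Proof of Theorem 1.** Substitution shows that each of the three cases of signed transfer outputs $\sigma g+t$. The inputs to all leaves can be chosen at the start. The leaves therefore run in parallel, in three rounds of private messages.

In a sign change, induction on $j$ gives
$$d_j=\sigma_1\cdots\sigma_j\,u+\sum_ir_{j,i}.$$
Thus the new shares have the required sum. The procedure takes $O(1)$ rounds of private messages and $\omega$ network rounds.

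In Scale, the total truncation error is below $c2^{-c}<1/2$, so each $N_l$ is recovered exactly. Since $u-(-1)^{z_k}u=z_kx$, expression (2) equals $\phi(N_1,\dots,N_r)x$ in $\mathbb T$. For Split, reducing a uniform sharing modulo 1 gives a uniform sharing of $\{x\}$. The other instructions are immediate. Iterated addition and rounding are in $\mathrm{NC}^1$, so Facts 1 and 2 give the stated costs.

Choose $q$ so large that no register wraps around, except those multiplied by $q$ to open a fractional part. The bracket in (3) equals $P(j)Q(j)$. The polynomial $PQ$ has degree at most $2\tau<c$, so its $c$-th finite difference vanishes. Hence (3) equals $P(0)Q(0)=xy$.

Finally, $e_{j,i}p_{i-1}=u_{j,i+1}p_i-u_{j,i}p_{i-1}$. Summing over $i$ proves (4), so Product is correct. Both programs have a constant number of layers. ∎

**Proof of Theorem 3: correctness and cost.** We have $z/y=w/\Delta=M^{-1}h=x^*$, whatever the value of $K$.

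For (a), use Fact 3 with Multiply in step 2, and a binary tree of multiplications for $\rho$. This gives $O(\log(2n\tau))$ layers. A product layer at most squares a bound on the values, and a sum layer multiplies it by a polynomial. The auxiliary values in Multiply, and the factors of at most $2^L$ in steps 4 and 5, also have polynomial logarithms. So $\log q$ can be taken polynomial. The functions in Scale involve only addition, comparison, counting, reduction modulo $L$ and shifts, and lie in $\mathrm{NC}^1$.

For (b), expand each determinant over permutations. Apply Product in parallel to all monomials and to $\rho$. The entire program then has $O(1)$ layers. ∎

### B. Privacy Analysis

The first lemma is the masking property behind [1], [2].

**Lemma 1.** *Run the obfuscation step over a compact abelian group, on a graph whose honest nodes induce a weakly connected subgraph. Given the masks on links touching $\mathcal A$, the honest masked values are uniform subject to their sum.*

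*Proof.* The masks on links between honest nodes are mapped homomorphically to tuples with sum zero. This map is onto: solve for the masks on a spanning tree by removing one leaf at a time. The image of the masks is therefore uniform. The inputs and the remaining masks only translate it. ∎

For a private channel, the lemma applies because $\kappa\ge\tau+1$. The adversary's view can be generated from its own values and the sum of $z$ and the pad. If the receiver is honest, that sum is uniform. Otherwise the adversary is entitled to $z$. Thus private channels are implemented.

On the committee, Lemma 1 with $\mathcal A=\emptyset$ shows that refreshing produces a uniform sharing. For general $\mathcal A$, it shows that the honest new shares are conditionally independent of the adversary's masks, given the adversary's new shares. Thus refreshing implements the drawing of a fresh uniform sharing.

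**Lemma 2.** *Signed transfer implements the operation that gives $\sigma g+t$ to the receiver.*

*Proof.* If both endpoints are corrupted, there is nothing to hide. If neither is, the adversary sees only coins drawn by corrupted leaf nodes.

Suppose only the sender is corrupted. We claim that a subformula hides its sign if it evaluates to 1 on the indicator of the honest members.

- At an honest leaf, the sender receives $(v,w,e)$, which is uniform.
- At an AND gate, both calls hide $\sigma$.
- At an OR gate, one call hides its sign. The sign in the other call is uniform for either value of $\sigma$.

Suppose only the receiver is corrupted. We claim that a subformula reveals only its output if it evaluates to 0 on the indicator of the corrupted members.

- At an honest leaf, $(\pi,\pi v+w,eg-v)$ is uniform. Together with the output, it determines $t-w$.
- At an OR gate, both calls reveal only their outputs. The value $o_1$ is uniform, and $o_2$ is determined by $o_1$, $\sigma_2$ and the output.
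- At an AND gate, one call, say the second, reveals only $o_2$. The whole view can be generated from the uniform pair $(g_1,t_1)$ and $o_2=(\sigma g+t)-\sigma g_1-t_1$.

The honest members form a majority of $C$, so both claims apply to the whole formula. ∎

**Lemma 3.** *In a sign change, the law of the view of $\mathcal A$ depends only on its own shares and signs.*

*Proof.* By Lemma 2, treat the transfers as ideal. Fix all inputs and the masks drawn by corrupted nodes. For honest $i$, the map $(r_{j,i})_j\mapsto(o_{j,i})_j$ is a triangular affine bijection. Hence all the $o_{j,i}$ with $i$ honest are independent and uniform.

Give the adversary all of $d_1,\dots,d_{\tau+1}$, and generate its view in order of $j$. If $j$ is honest, $d_j$ contains the summand $o_{j,j}$, which no other node sees. So $d_j$ is a fresh uniform value. If $j$ is corrupted, it receives fresh uniform values from the honest members, and the adversary computes $d_j$ itself. No honest input is needed. ∎

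**Proof of Theorem 2.** Treat refreshing as ideal. Input and Add then give the adversary only fresh uniform shares. In Open, the honest shares sent are uniform subject to the revealed total. In Split, given all fractional parts, the integer parts of the refreshed shares are uniform in $\mathbb Z_q^C$ subject to their sum. Those held by $\mathcal A$ are therefore independent and uniform.

In Scale, Fact 1 leaves the adversary with at most $\tau$ of the $\tau+1$ signs for each bit. These are uniform whatever the bit. By Lemma 3, the sign changes reveal nothing more.

Each result is stored as a fresh sharing, whose corrupted shares are uniform and independent of the register contents. This proves the first statement.

For Multiply, fix the operands and all mask contributions except those of one honest member. The integer matrix $(j^k)$, with $j\in\mathcal A\cap C$ and $1\le k\le\tau$, has full row rank. It therefore maps $(\mathbb R/\mathbb Z)^\tau$ onto $(\mathbb R/\mathbb Z)^{\mathcal A\cap C}$. So the $f_j$ seen by the adversary are independent and uniform. The same holds, independently, for the $g_j$.

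For Product, consider the values $\{e_{j,i}\}$ for each $j$ in order of decreasing $i$. Each contains a new honest uniform summand, coming from $u_{j,i}$. They are therefore independent and uniform, given the operands and the adversary's contributions. The remaining steps use only Multiply, Scale, Add and inputs of public values. ∎

**Proof of Theorem 3: privacy.** The eigenvalues of $M$ lie in $[1,mna/\mu]$, and $1\le\rho<2^c$. Thus $1\le y<2^L$. There is a unique $k^*\in\{1,\dots,L\}$ such that
$$\bar y:=2^{k^*}y\in[2^L,2^{L+1}),$$
and a unique $j^*$ with $k_{j^*}=k^*$.

Split lowers its argument by an amount in $[0,c)$, and $c\le2^{L-1}$. Hence $Y_j<\theta$ whenever $k_j<k^*$, and $Y_j\ge\theta$ whenever $k_j>k^*$. With $\chi=\mathbf 1[Y_{j^*}<\theta]$, we obtain $K=k^*-1+\chi$. The opened pair is therefore
$$(2^Ky,\;2^Kz)=2^{\chi-1}\bar y\,(1,\;x^*). \tag{6}$$

Fix the adversary's $U_i$ and $s_i$. Let $f_{j,i}$ be the value given to node $i$ by the $j$-th Split, and let $f_{\mathcal A}$ collect those given to corrupted nodes. By Theorem 2 and (6), it suffices to show that the law of $(\bar y,j^*,f_{\mathcal A},\chi)$ does not depend on the system. We generate these variables in order.

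1. The number $\log_2\bar y-L=\{\log_2\Delta+\sum_iU_i\}$ is uniform on $[0,1)$, because some $U_i$ is honest.
2. Given all the $U_i$, the index $j^*$ is uniform, because some $s_i$ is honest.
3. Given all the $U_i$ and $s_i$, the entries of $f_{\mathcal A}$ are independent and uniform.
4. Given all of the above, the honest $f_{j^*,i}$ are uniform subject to $\sum_{i\in C}f_{j^*,i}\equiv\bar y\pmod 1$. Moreover, $\chi=\mathbf 1[\bar y-\sum_if_{j^*,i}<\theta]$. So the conditional law of $\chi$ depends only on $(\bar y,j^*,f_{\mathcal A})$.

None of these four laws involves the data. ∎

### C. Lower Bounds

We use a standard observation. Let $\xi$ and $\zeta$ be independent. Let each term of a sequence $W$ be a function of the earlier terms and one prescribed member of the pair $\xi,\zeta$. Then $\xi$ and $\zeta$ are conditionally independent given any initial segment of $W$. Indeed, revealing a function of one of two conditionally independent variables preserves their conditional independence. Martingale convergence extends this to the whole sequence.

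Below, $\mathbf e_1$ is the first coordinate vector. Nodes whose data are not specified hold only the equation $0=0$.

**Proof of Theorem 4.** Sufficiency is Theorem 3. Suppose that a $\tau$-private solver exists.

**(1) Honest majority.** Suppose $m\le2\tau$. Partition the nodes into nonempty sets $\mathcal P,\mathcal Q$ of size at most $\tau$. Give one node on each side an independent uniform label, $u$ or $v$ respectively, from
$$S=\{(1,0),(1,2),(1,4),(1,6),(2,3),(2,6),(2,9)\}.$$
The label $(p,h)$ stands for $A_i=\sqrt{pa/2}\,I$ and $A_i^Tb_i=(ha/9)\mathbf e_1$. All these systems lie in $\mathcal D(a,\mu)$. Labels $(p,h)$ and $(p',h')$ give the solution
$$\frac29\cdot\frac{h+h'}{p+p'}\,\mathbf e_1.$$

Call two labels adjacent if they give the same solution against some label. For $j=1,2,3$, the label $(2,3j)$ is adjacent to $(1,2j)$ against $(1,0)$, and to $(1,2j-2)$ against $(1,6)$. So the adjacency graph on $S$ is connected.

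List the messages between the two sides in time order. We claim that every initial segment $W$ is independent of $(u,v)$. Assume this for $W$, and let the next message $w$ come from $\mathcal P$, say. Apply the observation with $\xi,\zeta$ the data and tapes of the two sides. It shows that the conditional law of $w$ given $(W,u,v)$ does not depend on $v$. Thus the law of $(W,w)$ given $(u,v)$ depends only on $u$. Privacy against $\mathcal Q$ makes this law equal for adjacent values of $u$, hence for all $u$. The claim follows.

By the observation again, $v$ is independent of the view of $\mathcal P$ at every finite time. But when $u=(1,0)$, the output distinguishes $v=(1,0)$ from $v=(1,6)$. This is a contradiction.

**(2) Connectivity.** Now $m\ge2\tau+1$. If $\kappa\le\tau$, some nonempty set $\mathcal A$ of at most $\tau$ nodes separates the rest into two nonempty sides with no links between them. Give one node on each side the equations $\sqrt a\,x=\sqrt a\,u\mathbf e_1$ and $\sqrt a\,x=\sqrt a\,v\mathbf e_1$ respectively, where $u,v$ are independent fair bits. The solution is $(u+v)\mathbf e_1/2$.

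Apply the observation to the view of $\mathcal A$, counting its tapes as part of $\xi$ and listing them first. Given this view, $u$ and $v$ are independent and their sum is known. Both conditional variances must then vanish, so the view determines $u$. This contradicts privacy for $(u,v)=(0,1)$ and $(1,0)$.

**(3) Conditioning.** Suppose $\mu=0$. Let $(\alpha,\beta)$ be uniform on $[0,1]^2$, let $t\in\{0,1\}$, and let $0<\varepsilon\le1/8$. Give nodes 1 and 2, respectively, the equations
$$x_2-\alpha x_1=\beta,\qquad x_2-(\alpha+\varepsilon)x_1=\beta-\varepsilon t.$$
Node 1 also holds $x_3=\dots=x_n=0$. Multiply all equations by $\sqrt a/2$. The system lies in $\mathcal D(a,0)$, and its solution is $(t,\beta+\alpha t,0,\dots,0)$.

Let $\nu_i^{\varepsilon,t}$ be the law of the view of node $i$, averaged over $(\alpha,\beta)$. For $i\ne2$, privacy shows that it does not depend on $\varepsilon$. For node 2, the solution is determined by $t$ and its own equation. The parameters of that equation are uniform on a unit square shifted by $(\varepsilon,-\varepsilon t)$. Hence $\nu_2^{\varepsilon,t}$ is within total variation distance $1/4$ of $\nu_2^{1/8,t}$.

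Put $\nu_i=\nu_i^{1/8,0}+\nu_i^{1/8,1}$. Choose $R$ so that the event that node 1 has no output by round $R$ has $\nu_1$-measure below $1/8$. Encode tapes and messages as reals by Borel injections, so that views after $r$ rounds are Euclidean vectors.

By Lusin's theorem, for every node $i$ and $0\le r\le R$ there is a compact set $E_{i,r}$ of $r$-round views with two properties:

- its complement has $\nu_i$-measure below $1/(8m(R+1))$;
- the node's next messages and current output (zero if there is none) are continuous on it, and hence uniformly continuous.

Neither $R$ nor these sets depend on $\varepsilon$.

Run the solver for $t=0$ and for $t=1$, with the same $(\alpha,\beta)$ and the same tapes. Consider the event that, in either run, some view leaves its compact set or node 1 has no output by round $R$. Its probability is at most
$$\tfrac18+2\cdot\tfrac14+\tfrac18<1.$$
So for every $\varepsilon$ there is an outcome outside this event in which both outputs are correct.

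The initial views in these two runs differ by $O(\varepsilon)$. By uniform continuity and induction over the $R$ rounds, the difference between the two outputs tends to zero with $\varepsilon$. But their first coordinates are 0 and 1. This is a contradiction. ∎

**Proof of Theorem 5.** *Regularity.* Encode finite symbols as integers and decode them by rounding to the nearest integer, so that decoding is locally constant. Every $\mathbb T$-valued network message has a uniform marginal. So does every share that is truncated or split, and every opened fractional part. Almost surely, none of them lies at a discontinuity. For large $q$, the values opened in step 5 lie in the interior of $[-q/2,q/2)$. The remaining computation consists of finitely many ring operations on bounded numbers, and divisions by public constants or by $2^Ky\ge1$. Hence the derivatives exist almost surely and are bounded.

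*Lower bound.* Let a regular $\tau$-private solver take $R$ rounds. Give node $i$ the matrix $A_i=\sqrt{p_i}\,I$, where $p_i\in[a/2,a]$. The solution depends on every $b_i$ and must reach every node, so $R\ge\delta$.

Suppose $R<\omega$. Set $b_1=\eta\,\mathbf e_1/\sqrt{p_1}$ and $b_i=0$ for $i\ne1$. Then
$$x_1^*=\frac{\eta}{p_1+\dots+p_m}.$$
For almost every choice of tapes, the output of node 1 is differentiable in $\eta$ at 0. It is also correct at $\eta=0$ and along a fixed sequence tending to 0. The derivative of its first coordinate is therefore $1/\sum_ip_i$.

The chain rule writes this derivative as a finite sum over chains of messages sent in increasing rounds. Each chain follows a directed walk of length at most $R$ from node 1 back to node 1, and the empty chain is included. Its term is a product of local derivatives, so it is a bounded function of the views of the nodes on that walk. Since $R<\omega$, there are at most $\tau$ such nodes.

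At $\eta=0$, the solution is zero for all $p$. By privacy, the expectation of each term depends only on the $p_i$ of the nodes on its walk. Thus, for some functions $\psi_J$,
$$\frac1{p_1+\dots+p_m}=\sum_{|J|\le\tau}\psi_J\big((p_i)_{i\in J}\big).$$

Take the mixed difference in all $m$ variables between $a/2$ and $a$. The right side gives zero, because $\tau<m$. The left side gives the integral over $[a/2,a]^m$ of
$$\frac{(-1)^m\,m!}{(p_1+\dots+p_m)^{m+1}},$$
which is nonzero. Hence $R\ge\omega$. ∎

## VII. Conclusion

Bounded real linear systems in two or more unknowns can be solved over a directed network, revealing only the solution, exactly when the three conditions in (5) hold. Under these conditions, $\Theta(\delta+\omega)$ rounds are necessary and sufficient for regular solvers. Our round-optimal version is not polynomial in arithmetic cost, and our polynomial version loses a factor $\log(2n\tau)$ in rounds. Whether one solver can achieve both bounds remains open.
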